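# Rare Shortfalls in Participatory Sensing: Sharp Trial Exponents for Learning a Reward from Counts of Independent Reporters

Claude

*Autonomous unpublished manuscript*

## Abstract

In a participatory sensing system, a requester who needs $d$ reports posts a reward, counts the reports that arrive, and adjusts the reward. The algorithm STOC-PISCES of Biswas et al. targets the *expected* number of reports, using $O(\ln(1/\delta))$ trials per tested reward at confidence $1-\delta$. We ask what it costs to control the *probability of a shortfall* instead. The returned reward must fall short with probability at most $2\delta$, and must not exceed the cheapest reward that falls short with probability at most $\delta$. We assume that reporters are independent, that each reports with probability at most a known constant $\alpha<1$, and that only counts are observed. For a fixed demand and a fixed number $K\ge2$ of rewards, we prove that the optimal number of trials, as $\delta\to0$, is

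$$\exp\left((1+o(1))\,\frac{(\ln\ln(1/\delta))^2}{\ln\rho_0}\right),\qquad \rho_0=\frac{1+\sqrt{1-\alpha}}{1-\sqrt{1-\alpha}}.$$

Thus no polynomial in $\ln(1/\delta)$ suffices, although far fewer trials are needed than it takes to see one shortfall. We also determine the exponent for growing demands, apart from a sequence of transition points. If the requester can see who reported, a polynomial in $\ln(1/\delta)$ does suffice.

## Introduction

City agencies pay residents for reports on congestion, road damage and similar events, and may act only after several independent reports. The PISCES framework (Biswas et al. 2015) treats the choice of payment as a learning problem. Each trial posts one reward and reveals how many reports it attracted. The algorithm STOC-PISCES runs a binary search over rewards, repeating each reward $O(\ln(1/\delta))$ times for a fixed tolerance.

Its stated guarantee concerns the expected number of reports. An agency, however, cares about how often the demand is met, and a reward that meets it on average may miss it every other day. The experimental section of Biswas et al. takes this view too: it reads $1-\delta$ as the fraction of trials in which enough reports should arrive. This paper asks whether that stronger reading can be made a theorem with a comparable number of trials.

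Three features make the question difficult.

- *Unobserved shortfalls*: near the right reward, one waits about $1/\delta$ trials for a shortfall. A faster method must extrapolate from typical counts.
- *Heterogeneous reporters*: crowds with the same mean and variance can have different tails.
- *Minimal payment*: a Chernoff bound gives a safe reward from the mean alone, but that reward can be arbitrarily more expensive than the cheapest safe one.

**Contributions:** Write $L=\ln(1/\delta)$. We consider independent reporters whose reporting probabilities are at most $\alpha<1$. Theorem 1 gives a strategy that estimates the first $k$ power sums of these probabilities from counts, with $(CL)^k$ trials per test, for an explicit $k$. Theorem 2, the main result, shows that every strategy using counts needs $(L/(Ck))^k$ trials, for essentially the same $k$. For a fixed number of rewards, the consequences are as follows.

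- If $d=o(L)$, the optimal number of trials is $L^{(1+o(1))\ln L/\ln\rho_0}$. No demand is harder, up to the $o(1)$ term.
- If $d=L^{\kappa}$ with $\kappa>1$, and $2\kappa/(\kappa-1)$ is not an integer, it is $\Theta(L^{\lfloor 2\kappa/(\kappa-1)\rfloor})$.
- For every demand it is $\Omega(L^2)$, so the $O(L)$ trial count of STOC-PISCES can never be kept.
- If reports carry persistent identities, $L^{O(1)}$ trials suffice for every demand.

All results are asymptotic as $\delta\to0$. They count trials and make no claim about running time.

## Related Work

**Posted rewards and noisy search**: Singla and Krause (2013) and Biswas et al. (2015) learn posted prices with guarantees on expected quantities. Karp and Kleinberg (2007) and Gretta and Price (2024) locate the point where a monotone sequence of coin biases crosses a target. The shortfall indicator is such a coin, but distinguishing bias $\delta$ from bias $3\delta$ by its flips takes $\Omega(1/\delta)$ trials.

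**Learning sums of indicators**: The count has a Poisson binomial distribution. Daskalakis, Diakonikolas, and Servedio (2012) learn such a law to total variation distance $\epsilon$ from $\tilde O(1/\epsilon^2)$ samples. Resolving a tail of size $\delta$ through that guarantee costs $\tilde O(1/\delta^2)$ samples. It is known that matching power sums gives closeness in total variation (Roos 2000; Daskalakis and Papadimitriou 2015; Diakonikolas, Kane, and Stewart 2016). We need *relative* accuracy in the tail, for which we know of no earlier sharp sample bound.

**Moment matching**: Diakonikolas, Kane, and Stewart (2016) use parameters placed at roots of shifted Chebyshev polynomials to show that estimating the individual parameters is exponentially hard. Our hard instances use the same building block. We replicate it, hide it in a binomial crowd, and calibrate it to a prescribed tail. The orthogonality computation behind our distance bound is that of the Krawtchouk expansion (Roos 2000). Pairing polynomial approximation with moment matching is an established method in functional estimation; see Wu and Yang (2019).

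**Tail expansions**: Exponential tilting and the expansion of a tail in cumulants go back to Cramér (1938). The demand ranges in Corollary 1(c) correspond to the classical zones in which a fixed number of terms of his series matter. Truncating the logarithm of a zero-free polynomial at logarithmic order is the idea of Barvinok's (2016) interpolation method. That method gives quasi-polynomial running times. In our problem a quasi-polynomial *sample size* turns out to be necessary.

## The Framework

### System Model and Requirements

We study one event with demand $d\ge1$ and rewards $r_1<\dots<r_K$, where $K\ge2$. In each trial the requester posts a reward, chosen adaptively, and observes the number of reports. Let $F(r)$ be the probability that fewer than $d$ reports arrive at reward $r$. We assume $F(r_K)\le\delta$ and let $r^*$ be the least reward with $F(r^*)\le\delta$.

A strategy is *correct* if, on every instance, with probability at least $2/3$ it returns a reward $r$ with

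$$r\le r^*\qquad\text{and}\qquad F(r)\le2\delta .$$

Let $N^*$ be the least worst-case number of trials of a correct strategy. Strategies may be randomized.

### Reporter Profiles

There are finitely many reporters, and their number is unknown. Reporter $a$ is available with probability $\alpha_a\le\alpha$, where $\alpha\in(0,1)$ is a known constant. If available, she accepts reward $r$ with probability $P_a(r)$, which is non-decreasing in $r$. She therefore reports with probability $\alpha_aP_a(r)$, independently of other reporters and other trials. Independence and the bound $\alpha<1$ are our additions to the PISCES model. Observation 2 shows that $\Omega(1/\delta)$ trials are needed if either is dropped.

A *crowd* is a finite list $p=(p_a)$ of numbers in $[0,\alpha]$. Its count $Y_p$ is a sum of independent Bernoulli$(p_a)$ variables. Put

$$F_p=\Pr[Y_p<d],\qquad s_j(p)=\sum_a p_a^j,\qquad \mu_p=s_1(p),\qquad G_p(z)=\prod_a(1-p_a+p_az).$$

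We call $p$ *critical* if $F_p=\delta$.

**Observation 1.** *Raising a reporting probability, or adding a reporter, cannot increase $F_p$.*

We use two classical facts about a sum of independent Bernoulli variables whose mean is an integer $n$. Its law is unimodal with mode $n$ (Darroch 1964), and $n$ is a median (Jogdeo and Samuels 1968).

### Scales

Fix $\xi\in(0,1)$. The letters $c,C$ denote positive constants that depend only on $\alpha$ and $\xi$ and may change from line to line. We write $\asymp$ for equality up to such constants. Throughout, $\delta$ is sufficiently small in terms of $\alpha$ and $\xi$. In the lemmas and theorems, $o(1)$ refers to $\delta\to0$, uniformly in $d$, $K$ and the crowds.

Put

$$n=d-1,\qquad L=\ln(1/\delta),\qquad D=d+L,\qquad \theta=\sqrt{L/D}.$$

Let $\mathrm{kl}$ be the binary relative entropy, and let $\beta\in[0,\alpha)$ be the unique solution of $n\,\mathrm{kl}(\beta,\alpha)=\beta L$. Define

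$$\rho=\frac{\sqrt{1-\beta}+\sqrt{1-\alpha}}{\sqrt{1-\beta}-\sqrt{1-\alpha}}\ \ge\rho_0,\qquad k_\pm=\left\lfloor\frac{\ln D\pm\xi\ln L}{\ln\rho}\right\rfloor. \tag{1}$$

We also use

$$w_*=\frac{\alpha-\beta}{\alpha(1-\beta)},\qquad t(w)=\frac{1-\sqrt{1-\alpha w}}{1+\sqrt{1-\alpha w}} .$$

Direct calculation gives $t(w_*)=1/\rho$ and

$$\frac{4t}{(1+t)^2}=\alpha w,\qquad \frac{t'(w)}{t(w)}=\frac1{w\sqrt{1-\alpha w}} . \tag{2}$$

On $[0,1]$ the function $t$ is increasing, and $\alpha w/4\le t(w)\le\alpha w$.

If $n=0$, then $w_*=1$. If $n\ge1$, Pinsker's inequality and the chi-square bound give

$$2(\alpha-\beta)^2\le \beta L/n\le\frac{(\alpha-\beta)^2}{\alpha(1-\alpha)} .$$

Treating $\beta\le\alpha/2$ and $\beta>\alpha/2$ separately, we get $w_*\asymp\min(1,\sqrt{L/n})$. In both cases $w_*\asymp\theta$, so $D\asymp L\rho^2$. Therefore

$$w_*\asymp1/\rho\asymp\theta,\qquad 2\le k_-\le k_+\le(1+\xi)\frac{\ln L}{\ln\rho_0}+C. \tag{3}$$

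### The Tail of a Crowd

We show that the tail of a critical crowd is determined by $G_p$ near a single point.

**Lemma 1.** *If $F_p\ge\delta$, then $\mu_p\le2D$. If $F_p\le\delta$, then $\mu_p>n$ and $\mu_p\ge cD$.*

*Proof.* For $\mu_p>n$, the Chernoff bound gives $F_p\le\exp(-(\mu_p-n)^2/(2\mu_p))$. So $F_p\ge\delta$ implies $\mu_p\le2n+2L$.

If $\mu_p\le n$, add reporters until the mean is $n$. The median fact and Observation 1 give $F_p\ge1/2$. Also $F_p\ge\prod_a(1-p_a)\ge e^{-\mu_p/(1-\alpha)}$. So $F_p\le\delta$ implies both $\mu_p>n$ and $\mu_p\ge(1-\alpha)L$. $\square$

For $x\in(0,1)$ and $w=1-x$, the *tilted* law $P'(y)=\Pr[Y_p=y]\,x^y/G_p(x)$ is the law of the crowd

$$p'_a=\frac{p_ax}{1-p_aw}\le p_a .$$

Its variance lies between $(1-\alpha)x\mu_p$ and $x\mu_p/(1-\alpha)$.

Let $p$ be critical. If $n\ge1$, Lemma 1 gives a unique $x\in(0,1)$ with $\sum_ap'_a=n$. If $n=0$, take $x=0$. In both cases set $w_p=1-x$.

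**Lemma 2.** *Let $p$ be critical.*

*(a) $c\theta\le w_p\le w_*$.*

*(b) If $n\ge1$, then $\delta\ge c\,G_p(x)x^{-n}\big/\big(w_p\sqrt{1+x\mu_p}\big)$.*

*(c) If the entries of $p$ different from $\alpha$ sum to at most $2D/\ln L$, then $w_p\ge(1-o(1))w_*$.*

*Proof.* If $n=0$, then $w_p=w_*=1$. Assume $n\ge1$, and write $w=w_p$ and $\mu=\mu_p\asymp D$. Tilting gives $\delta=e^{-I}S$, where

$$I=n\ln x-\ln G_p(x)=\sum_a\mathrm{kl}(p'_a,p_a),\qquad S=\sum_{j\ge0}x^jP'(n-j)\le1 .$$

In particular $I\le L$. Since $0\le p_a-p_a'\le p_aw$, the chi-square bound gives

$$\mathrm{kl}(p'_a,p_a)\le p_aw^2/(1-\alpha). \tag{4}$$

Let $\sigma^2\asymp x\mu$ be the tilted variance, and let $J=\lfloor2\sigma\rfloor+1$. The median fact and Chebyshev's inequality give $\sum_{0\le j<J}P'(n-j)\ge\frac12-\frac14$. By the mode fact, $P'(n-j)$ is non-increasing in $j\ge0$, as is $x^j$. Chebyshev's sum inequality then yields

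$$S\ge\frac1{4J}\sum_{0\le j<J}x^j=\frac{1-x^J}{4Jw},\qquad\text{and in particular}\qquad S\ge \tfrac14x^{2\sigma}. \tag{5}$$

*Lower bound in (a).* We may assume $w\le1/2$, so that $\ln(1/x)\le2w$. By (4), (5) and $\sigma^2\le\mu$,

$$L=I+\ln(1/S)\le\frac{\mu w^2}{1-\alpha}+\ln4+4w\sqrt\mu .$$

Hence $\mu w^2\ge cL$, which gives $w\ge c\theta$.

*Part (b).* If $x>1/2$, then $Jw\ge2\sigma w\ge c\sqrt L$, so $x^J\le e^{-Jw}\le1/2$. If $x\le1/2$, then $x^J\le1/2$ as well. Thus (5) gives $S\ge1/(8Jw)$, and $J\le C\sqrt{1+x\mu}$.

*Upper bound in (a).* For $p_a>0$,

$$\frac{\mathrm{kl}(p_a',p_a)}{p'_a}=\ln x+\frac wx\,\eta(p_aw),\qquad \eta(y)=-\frac{(1-y)\ln(1-y)}{y}=1-\sum_{j\ge1}\frac{y^j}{j(j+1)} .$$

Since $\eta$ is decreasing, this ratio is smallest when $p_a=\alpha$. Put $\alpha'=\alpha x/(1-\alpha w)$ and $f(b)=\mathrm{kl}(b,\alpha)/b$. Then

$$nf(\alpha')\le I\le L=nf(\beta).$$

As $f$ is decreasing on $(0,\alpha)$, we get $\alpha'\ge\beta$. Finally,

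$$w=\frac{\alpha-\alpha'}{\alpha(1-\alpha')}, \tag{6}$$

which is decreasing in $\alpha'$. Hence $w\le w_*$.

*Part (c).* By (a), (b) and (3), $S\ge c/\sqrt L$, so $I\ge L-C\ln L$. By (4), the entries different from $\alpha$ contribute $O(L/\ln L)$ to $I$. The entries equal to $\alpha$ contribute at most $nf(\alpha')$. Hence $f(\alpha')\ge(1-o(1))f(\beta)$.

By convexity, $\mathrm{kl}(b,\alpha)/(\alpha-b)$ is decreasing on $(0,\alpha)$, and therefore so is $f(b)/(\alpha-b)$. Since $\alpha'\ge\beta$, this gives $\alpha-\alpha'\ge(\alpha-\beta)f(\alpha')/f(\beta)$. Now use (6) and $1-\alpha'\le1-\beta$. $\square$

For a critical crowd $p$, define the disc

$$U_p=\{w\in\mathbb C:\ |w-w_p|\le w_pL^{-1/4}\}.$$

On this disc $|\alpha w|\le(1+\alpha)/2$, so $G_p(1-w)\ne0$. Moreover, (2) gives

$$t(w)=t(w_p)\exp\big(O(L^{-1/4})\big)\qquad(w\in U_p). \tag{7}$$

**Lemma 3.** *Let $p$ be critical, and let $q$ be a crowd with $\mu_q\ge\mu_p/2$. Suppose that $\lambda>0$ and $\gamma\in[0,1]$ satisfy*

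$$\left|\frac{G_q(1-w)}{\lambda G_p(1-w)}-1\right|\le\gamma\qquad\text{for all }w\in U_p .$$

*Then $|F_q/(\lambda\delta)-1|\le C\gamma+o(1)$.*

*Proof.* If $n=0$, take $w=1$, since then $F_p=G_p(0)$ and $F_q=G_q(0)$. Assume $n\ge1$, and put $x=1-w_p$ and $v=x\mu_p$.

For $y\in[0,1]$ we have $|1-y+ye^{i\phi}|^2=1-2y(1-y)(1-\cos\phi)$. Both crowds, tilted by this $x$, have variance at least $cv$. So for $G=G_p$ and for $G=G_q$,

$$|G(xe^{i\phi})|\le G(x)e^{-cv\phi^2}\qquad(|\phi|\le\pi).$$

If $|\phi|\le w_pL^{-1/4}/x$, then $1-xe^{i\phi}\in U_p$ and the hypothesis applies. For all other $\phi$, Lemma 2(a) gives $v\phi^2\ge\mu_pw_p^2L^{-1/2}\ge c\sqrt L$. Also $G_q(x)/\lambda\le2G_p(x)$. After decreasing $c$, we obtain for all $|\phi|\le\pi$

$$|G_q(xe^{i\phi})/\lambda-G_p(xe^{i\phi})|\le G_p(x)\big(\gamma+3e^{-c\sqrt L}\big)e^{-cv\phi^2}.$$

Fourier inversion gives, for every integer $y\ge0$,

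$$\big|\Pr[Y_q=y]/\lambda-\Pr[Y_p=y]\big|\,x^y\le\frac{C(\gamma+o(1))\,G_p(x)}{\sqrt{1+v}} .$$

Divide by $x^y$ and sum over $0\le y\le n$, using $\sum_{y=0}^nx^{-y}\le x^{-n}/w_p$. By Lemma 2(b), the sum is at most $C(\gamma+o(1))\delta$. $\square$

## Incentive Strategy

In this section $k=k_+$. The strategy rests on two facts. The first $k$ power sums determine whether a reward is safe, and they can be estimated from counts.

**Lemma 4.** *There are constants $A\ge1$ and $\gamma_0\in(0,1)$ with the following property. Let $0\le\zeta_1\le\dots\le\zeta_k$ satisfy*

$$\sum_{j=1}^k(A\theta)^j\zeta_j\le\gamma_0. \tag{8}$$

*If $F_p\le\delta$ and $|s_j(p)-s_j(q)|\le\zeta_j$ for all $j\le k$, then $F_q\le2\delta$.*

*Proof.* Multiply both crowds by a common factor in $(0,1]$, chosen to make $p$ critical. This does not increase the differences of power sums and does not decrease $F_q$. So we may assume that $p$ is critical. Since $\zeta_1\le1/\theta=o(D)$, we have $\mu_p/2\le\mu_q\le2\mu_p$.

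Let $T_j$ be the Chebyshev polynomial of degree $j$. For $y\in[0,\alpha]$, put $u=2y/\alpha-1$. With $t=t(w)$, identity (2) gives $1-yw=(1-2ut+t^2)/(1+t)^2$. For $|t|<1$ we have the standard expansion $\ln(1-2ut+t^2)=-2\sum_{j\ge1}T_j(u)t^j/j$. Hence

$$G_p(1-w)=\exp\Big(-2\sum_{j\ge1}\frac{t^j}{j}\Gamma_j(p)\Big),\qquad \Gamma_j(p)=\sum_a\big[T_j(2p_a/\alpha-1)-T_j(-1)\big].$$

The coefficients of $y\mapsto T_j(2y/\alpha-1)$ alternate in sign, because its roots are positive. Their absolute values therefore sum to $T_j(1+2/\alpha)\le(6/\alpha)^j$. Thus

$$|\Gamma_j(p)-\Gamma_j(q)|\le(6/\alpha)^j\zeta_j\qquad(j\le k).$$

For every $j$, the bound $|T_j'|\le j^2$ on $[-1,1]$ gives $|\Gamma_j(p)|+|\Gamma_j(q)|\le Cj^2D$.

By Lemma 2(a) and (7), on $U_p$ we have $|t|\le t_1:=\rho^{-1}\exp(CL^{-1/4})$. This number is bounded away from $1$ and is at most $C\theta$. Choose $A$ so that $6t_1/\alpha\le A\theta$.

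In the exponent of $G_q(1-w)/G_p(1-w)$, the terms with $j\le k$ total at most $2\gamma_0$ in absolute value. Since $\rho^{k+1}>DL^\xi$ and $k\le C\ln L$, the remaining terms total at most

$$CD\sum_{j>k}jt_1^j\le CDk\,t_1^{k+1}\le CkL^{-\xi}=o(1).$$

Lemma 3 with $\lambda=1$ now gives $F_q\le(1+C\gamma_0+o(1))\delta$. This is at most $2\delta$ when $\gamma_0$ is small. $\square$

Given counts $Y_1,\dots,Y_N$ from one reward, define $\hat G(z)=\frac1N\sum_iz^{Y_i}$. Define $\hat s_j$ by the Taylor expansion at $w=0$

$$\ln\hat G(1-w)=-\sum_{j\ge1}\hat s_jw^j/j. \tag{9}$$

The same expansion with $G_p$ in place of $\hat G$ gives $s_j(p)$.

**Lemma 5.** *If $\mu_p\le8D$ and $N\ge34^2$, then with probability at least $0.9$,*

$$|\hat s_j-s_j(p)|\le34\,(12\sqrt D)^j/\sqrt N\qquad\text{for all }j\ge1 .$$

*Proof.* Put $R=(8D)^{-1/2}$ and $\psi(w)=\hat G(1-w)/G_p(1-w)-1=\sum_j\psi_jw^j$. This function is analytic for $|w|<1$. For $|w|=R$,

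$$\mathbb E\,|1-w|^{2Y_p}=G_p(|1-w|^2)\le e^{\mu_p(R^2-2\operatorname{Re}w)},\qquad |G_p(1-w)|^2\ge e^{-2\mu_p(R^2+\operatorname{Re}w)} .$$

The second bound uses $|\ln(1-y)+y|\le|y|^2$ for $|y|\le1/2$. Since $\hat G$ is an unbiased sample mean, $\mathbb E|\psi(w)|^2\le e^{3\mu_pR^2}/N\le e^3/N$.

By Parseval's identity and Markov's inequality, $\sum_j|\psi_j|^2R^{2j}\le201/N$ with probability at least $0.9$. On this event, Cauchy–Schwarz gives $|\psi|\le17/\sqrt N\le1/2$ on the disc $|w|\le R/2$. Hence $|\ln(1+\psi)|\le34/\sqrt N$ there. Cauchy's estimate gives $|\hat s_j-s_j(p)|\le34j(2/R)^j/\sqrt N$, and $j(2/R)^j\le(12\sqrt D)^j$. $\square$

**Algorithm 1** TAIL-SEARCH

Set $N=\lceil(C_1L)^k\rceil$ for a large constant $C_1$, and set $\zeta_j=68(12\sqrt D)^j/\sqrt N$.

*Test of a reward $r$:*

1. Post $r$ for $N$ trials. If the first count exceeds $4D$, pass.
2. Otherwise compute $\hat s_1,\dots,\hat s_k$ from (9).
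3. Pass if some crowd $p$ has $F_p\le\delta$ and $|s_j(p)-\hat s_j|\le\zeta_j/2$ for all $j\le k$. Otherwise fail.

*Search:*

1. Set $lo=0$ and $hi=K$.
2. While $hi-lo>1$, let $i=\lfloor(lo+hi)/2\rfloor$ and run $\lceil C_1\ln\ln(4K)\rceil$ independent tests of $r_i$. Set $hi=i$ if a majority pass, and $lo=i$ otherwise.
3. Return $r_{hi}$.

**Theorem 1.** *Fix $\alpha,\xi\in(0,1)$. For all sufficiently small $\delta$, all $d\ge1$ and all $K\ge2$, TAIL-SEARCH is correct for independent reporters with reporting probabilities at most $\alpha$. Hence*

$$N^*\le(CL)^{k_+}\,\ln K\cdot\ln\ln(4K).$$

*Proof.* Since $\theta\sqrt D=\sqrt L$, the left side of (8) is at most $136(12A\sqrt L)^k/\sqrt N$. This is at most $\gamma_0$ when $C_1$ is large. Let $q$ be the true crowd at the tested reward.

Suppose $F_q\le\delta$. If $\mu_q>8D$, step 1 passes with probability $1-o(1)$, by Chebyshev's inequality. If $\mu_q\le8D$, then by Lemma 5 the crowd $q$ itself is a witness for step 3 with probability at least $0.9$.

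Suppose $F_q>2\delta$. Then $\mu_q\le2D$ by Lemma 1, so step 1 passes with probability $o(1)$. On the event of Lemma 5, any witness $p$ would satisfy $|s_j(p)-s_j(q)|\le\zeta_j$ for all $j\le k$. This contradicts Lemma 4.

So in either case one test errs with probability at most $1/5$. By Hoeffding's inequality and a union bound, with probability at least $2/3$ none of the at most $\lceil\log_2K\rceil$ majority votes errs. On that event $F(r_{hi})\le2\delta$, and either $lo=0$ or $F(r_{lo})>\delta$. At termination $hi=lo+1$, so Observation 1 gives $r_{hi}\le r^*$. $\square$

Multiplying the number of repetitions by $O(L)$ raises the success probability to $1-\delta$.

## Optimality of TAIL-SEARCH

We now construct two crowds whose shortfall probabilities differ by a factor close to $e$, but whose counts are very hard to tell apart.

**Theorem 2.** *Fix $\alpha,\xi\in(0,1)$. For all sufficiently small $\delta$, all $d\ge1$ and all $K\ge2$, every correct strategy that observes only counts needs*

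$$N^*\ge\left(\frac{L}{Ck_-}\right)^{k_-}$$

*trials. This holds even if the number of reporters is known and is $O(D)$, and every availability equals $\alpha$.*

*Proof.* Write $k=k_-$, so that $2\le k\le C\ln L$ and $\rho^k\le DL^{-\xi}$.

*Step 1: the block.* For $\tau\in[0,1)$, let $B_\tau$ be the crowd formed by the $k$ roots $y_1,\dots,y_k$ of $T_k(2y/\alpha-1)+\tau$. They all lie in $(0,\alpha)$, and

$$\prod_i(y-y_i)=2(\alpha/4)^k\big(T_k(2y/\alpha-1)+\tau\big). \tag{10}$$

Since $k\ge2$, their sum does not depend on $\tau$. By (2), $2/(\alpha w)-1=(t+t^{-1})/2$. Substituting $y=1/w$ in (10) therefore gives

$$G_{B_\tau}(1-w)=2(\alpha w/4)^k\big(\Lambda(w)+\tau\big),\qquad \Lambda(w)=\tfrac12\big(t(w)^k+t(w)^{-k}\big). \tag{11}$$

*Step 2: the two crowds.* Take $M=\lfloor D/(k\ln L)\rfloor$ copies of $B_0$. Their mean count is at most $D/\ln L$, so their shortfall probability exceeds $\delta$ by Lemma 1. Add reporters one at a time, raising each probability continuously from $0$ to $\alpha$. Stop when the shortfall probability equals $\delta$.

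The resulting crowd $p$ is critical. It consists of the $M$ blocks, $m$ reporters with probability $\alpha$, and at most one other reporter. By Lemma 1, $m\asymp D$.

Lemma 2(c) and (2) give $t(w_p)\ge(1-o(1))/\rho$. Hence

$$\Lambda(w_p)\le t(w_p)^{-k}\le\rho^kL^{o(1)}\le DL^{-\xi+o(1)} .$$

Since $M\ge cD/(\ln L)^2$, the number $\tau=\Lambda(w_p)/M$ lies in $(0,1)$. Let $q$ be obtained from $p$ by replacing every block $B_0$ with $B_\tau$. The two crowds have the same size and the same mean.

*Step 3: their tails differ.* By (7) and $k\le C\ln L$, we have $\Lambda(w)=(1+o(1))\Lambda(w_p)$ uniformly on $U_p$. By (11), uniformly on that disc,

$$\frac{G_q(1-w)}{G_p(1-w)}=\Big(1+\frac{\tau}{\Lambda(w)}\Big)^M=\Big(1+\frac{1+o(1)}M\Big)^M=e+o(1).$$

Lemma 3 with $\lambda=e$ gives $F_q=(e+o(1))\delta>2\delta$.

*Step 4: their counts are close.* Let $H(P,Q)^2=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. Let $Q_\tau$ be the law of the count of one block $B_\tau$ together with $m$ reporters of probability $\alpha$. Let $b$ be the law $\mathrm{Bin}(m+k,\alpha)$.

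First we bound $Q_0$ from below. By (10), the entries of $B_0$ have product $2(\alpha/4)^k$. Apply the AM–GM inequality to the sum over $j$-element subsets. The block $B_0$ then produces exactly $j$ reports with probability at least

$$\binom kj\Big(\prod_iy_i\Big)^{j/k}\Big(\prod_i(1-y_i)\Big)^{1-j/k}\ge4^{-k}\binom kj\alpha^j(1-\alpha)^{k-j}.$$

Convolving with $\mathrm{Bin}(m,\alpha)$ gives $Q_0\ge4^{-k}b$ pointwise.

Next, by (11), $Q_\tau-Q_0=2\tau(\alpha/4)^kg$, where $g$ has generating function $(1-z)^k(1-\alpha+\alpha z)^m$. Let $X_1,\dots,X_{m+k}$ be independent Bernoulli$(\alpha)$ variables with sum $X$, and put

$$Z=\binom{m+k}{k}^{-1}\sum_{|E|=k}\ \prod_{i\in E}\frac{\alpha-X_i}{\alpha(1-\alpha)} .$$

Since $\mathbb E[(\alpha-X_i)z^{X_i}]=\alpha(1-\alpha)(1-z)$, we have $g(y)=b(y)\,\mathbb E[Z\mid X=y]$. The products in $Z$ are orthogonal, so

$$\sum_y\frac{g(y)^2}{b(y)}\le\mathbb EZ^2=\binom{m+k}{k}^{-1}\big(\alpha(1-\alpha)\big)^{-k}\le\Big(\frac{k}{\alpha(1-\alpha)m}\Big)^k .$$

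Combining the two bounds,

$$H(Q_\tau,Q_0)^2\le\sum_y\frac{(Q_\tau(y)-Q_0(y))^2}{Q_0(y)}\le\tau^2(Ck/m)^k .$$

Now pass from $p$ to $q$ one block at a time. Adding the independent count of all other reporters cannot increase $H$, so each replacement costs at most $H(Q_\tau,Q_0)$. Also $M\tau=\Lambda(w_p)\le(C/\theta)^k$ and $m\theta^2\ge cL$. The triangle inequality gives

$$H(Y_p,Y_q)^2\le(M\tau)^2(Ck/m)^k\le(Ck/L)^k. \tag{12}$$

*Step 5: the reduction.* Define two instances in which every availability is $\alpha$. At the rewards $r_1,\dots,r_{K-1}$, reporter $a$ accepts with probability $p_a/\alpha$ in the first instance and $q_a/\alpha$ in the second. At $r_K$, everyone accepts in both. The acceptance profiles are non-decreasing, and $F(r_K)\le F_p=\delta$ by Observation 1.

The only correct answer is $r_1$ in the first instance and $r_K$ in the second. So the output laws of a correct strategy are at total variation distance at least $1/3$.

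Trials at $r_K$ have the same law in both instances. A strategy with $N$ trials can therefore be simulated from $N$ independent samples of $Y_p$ or $Y_q$. Total variation distance is at most $H$, and $H^2$ is subadditive over products. Hence $N\,H(Y_p,Y_q)^2\ge1/9$, and (12) completes the proof. $\square$

The proof only uses whether the strategy returns $r_K$, and $r_K/r_{K-1}$ can be arbitrarily large. So allowing overpayment by a fixed factor does not remove the lower bound. For $d<1/\varepsilon$, neither does accepting $(1-\varepsilon)d$ reports, as STOC-PISCES does, because counts are integers.

## Evaluation of the Bounds

### Dependence on the Demand

**Corollary 1.** *Fix $\alpha\in(0,1)$ and $K\ge2$, and let $\delta\to0$.*

*(a) If $d/L\to\ell\in[0,\infty)$, then $\ln N^*=(1+o(1))(\ln L)^2/\ln\rho_\ell$. Here $\rho_\ell$ is given by (1), with $\beta\in[0,\alpha)$ solving $\ell\,\mathrm{kl}(\beta,\alpha)=\beta$.*

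*(b) If $d/L\to\infty$ and $d=L^{1+o(1)}$, then $\ln N^*=(2+o(1))(\ln L)^2/\ln(d/L)$.*

*(c) If $d=L^{\kappa+o(1)}$ with $\kappa>1$, and $2\kappa/(\kappa-1)$ is not an integer, then $N^*=\Theta(L^{\lfloor2\kappa/(\kappa-1)\rfloor})$. If $d\ge L^\kappa$ for a fixed $\kappa>3$, then $N^*=\Theta(L^2)$.*

*(d) Uniformly in $d$, we have $cL^2\le N^*\le\exp\big((1+o(1))(\ln L)^2/\ln\rho_0\big)$.*

*Proof.* By (3), $\ln\rho=\frac12\ln(D/L)+O(1)$ and $\ln k_-=o(\ln L)$.

In (a) and (b), $\ln D=(1+o(1))\ln L$ and $\ln\rho=o(\ln L)$. So $k_\pm=(1\pm\xi+o(1))\ln L/\ln\rho$. Apply Theorems 1 and 2 and let $\xi\to0$.

In the first case of (c), $\ln D/\ln\rho\to2\kappa/(\kappa-1)$. Hence $k_-=k_+=\lfloor2\kappa/(\kappa-1)\rfloor$ for small $\xi$ and $\delta$. In the second case, $k_-=k_+=2$ for small $\delta$ once $\xi<(\kappa-3)/2$.

Part (d) follows from the bounds on $k_\pm$ in (3), again letting $\xi\to0$. $\square$

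As the demand falls through $L^3,L^2,L^{5/3},L^{3/2},\dots$, the exponent of $L$ thus steps from $2$ to $3,4,5,6,\dots$. Events that need few reports are the most expensive to certify.

### The Value of Reporter Identities

The superpolynomial cost comes from observing only counts.

**Proposition 1.** *If each trial reveals which reporters reported, there is a correct strategy with at most $C^{k_+}L\,\ln K\cdot\ln\ln(4K)$ trials. For every $d$, the factor $C^{k_+}L$ is $L^{O(1)}$.*

*Proof.* Let $k=k_+$, and let $X_a$ be the number of reports from reporter $a$ in $N\ge k$ trials. In Algorithm 1, use

$$\hat s_j=\sum_a\binom{X_a}{j}\Big/\binom Nj,\qquad \zeta_j=18k\sqrt{D/N}.$$

Each summand is a U-statistic of order $j$ with mean $p_a^j$. Its variance is at most $j/N$ times the variance of its kernel (Hoeffding 1948), and so at most $jp_a/N$.

If $\mu_p\le8D$, Chebyshev's inequality and a union bound show that $|\hat s_j-s_j(p)|\le\zeta_j/2$ for all $j\le k$, with probability at least $0.9$. This replaces Lemma 5. The left side of (8) is at most $18k^2A^k\sqrt{L/N}$, so $N=\lceil C^kL\rceil$ suffices. The rest of the proof of Theorem 1 is unchanged. $\square$

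### The Role of the Assumptions

**Observation 2.** *If $\alpha=1$ is allowed, or if availabilities may be dependent, then $\Omega(1/\delta)$ trials are needed already for $K=2$.*

*Proof.* In the first case, take $d-1$ reporters who always report, and one who is absent with probability $\delta$ or $3\delta$. In the second case, take $\lceil d/\alpha\rceil$ reporters. With probability $\delta$ or $3\delta$ all are absent, and otherwise a uniformly random $d$ of them are present.

In both cases these reporters accept every reward. Add a large independent group that accepts only $r_2$. The correct answer is $r_1$ for the value $\delta$ and $r_2$ for the value $3\delta$. At either reward, the two count laws have $H^2=O(\delta)$. Subadditivity of $H^2$ gives the bound, as in Step 5. $\square$

## Conclusions and Future Work

For independent reporters with probabilities bounded away from one, a guarantee on the expected number of reports can be strengthened to a guarantee on the probability of a shortfall. With counts alone and a fixed number of rewards, the worst-case cost is $L^{\Theta(\ln L)}$ trials, and we have identified the leading constant in the exponent. Recording who reported reduces the cost to a polynomial in $L$.

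Several questions remain open. Our bounds differ by a factor $(Ck)^k$ when $k_-=k_+=k$, and by a power of $L$ at the transition points of Corollary 1(c). We have not optimized the dependence on $K$, or given an efficient implementation of step 3 of the test. Finally, $\ln\ln(1/\delta)$ grows very slowly, so conclusions for moderate values of $\delta$ would need explicit constants or experiments.

## References

Barvinok, A. 2016. *Combinatorics and Complexity of Partition Functions*. Springer.

Biswas, A.; Chander, D.; Dasgupta, K.; Mukherjee, K.; Singh, M.; and Mukherjee, T. 2015. PISCES: Participatory incentive strategies for effective community engagement in smart cities. In *HCOMP*.

Cramér, H. 1938. Sur un nouveau théorème-limite de la théorie des probabilités. *Actualités Scientifiques et Industrielles* 736.

Darroch, J. N. 1964. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics* 35(3).

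Daskalakis, C.; Diakonikolas, I.; and Servedio, R. A. 2012. Learning Poisson binomial distributions. In *STOC*. arXiv:1107.2702.

Daskalakis, C., and Papadimitriou, C. 2015. Sparse covers for sums of indicators. *Probability Theory and Related Fields* 162. arXiv:1306.1265.

Diakonikolas, I.; Kane, D. M.; and Stewart, A. 2016. Properly learning Poisson binomial distributions in almost polynomial time. In *COLT*. arXiv:1511.04066.

Gretta, L., and Price, E. 2024. Sharp noisy binary search with monotonic probabilities. In *ICALP*. arXiv:2311.00840.

Hoeffding, W. 1948. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19(3).

Jogdeo, K., and Samuels, S. M. 1968. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Annals of Mathematical Statistics* 39(4).

Karp, R. M., and Kleinberg, R. 2007. Noisy binary search and its applications. In *SODA*.

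Roos, B. 2000. Binomial approximation to the Poisson binomial distribution: The Krawtchouk expansion. *Theory of Probability and Its Applications* 45(2).

Singla, A., and Krause, A. 2013. Truthful incentives in crowdsourcing tasks using regret minimization mechanisms. In *WWW*.

Wu, Y., and Yang, P. 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47(2).
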